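\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\SU}{\mathbb{S}^{d-1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\hR}{\hat{\mathcal{R}}_n}

\title{A Sharp Analysis of Early Stopping for Two-layer Neural Networks\\ with Noiseless Target Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Matching upper and lower bounds are given for how long a two-layer ReLU network can safely be trained on a noiseless target function in its reproducing kernel Hilbert space. The dimension $d\ge3$ is fixed and the input distribution is arbitrary. With $n$ samples and width $m\ge n^2$, the worst-case population risk of gradient descent at time $1/m\le t\le m^{9/7}$ is shown to be $\frac1{mt}+\frac1n+\frac{t}{mn}$, up to logarithmic factors. The last term is caused by training the inner layer. An example is constructed in which the network fits the data and ends with a risk that grows polynomially in $m$, while the random feature model with the same initialization keeps a nearly optimal risk forever. For $n\le m\le n^2$ the last term becomes $nt/m^2$, which is sharp up to a further factor $n^{3/(d-2)}$. It is also proved that no width makes early stopping unnecessary, even for a constant target function.
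\end{abstract}

\section{Introduction}

Early stopping is usually viewed as a protection against label noise. If the labels are exact and the target function lies in the reproducing kernel Hilbert space (RKHS), a kernel method does not need it. The RKHS norm stays bounded along the gradient descent (GD) path, so the population risk stays small, whatever the input distribution. One might expect a sufficiently wide neural network to inherit this property.

E, Ma and Wu \cite{emw} studied two-layer ReLU networks of general width $m$ in this setting, with both layers trained and no use of a lower bound on the Gram matrix. For $m>n$ they proved that stopping at $t=\sqrt n/m$ gives population risk $O(n^{-1/2})$. Their estimate is restricted to bounded times and deteriorates quickly after this stopping time. This leaves two questions. How long can training really continue? And is the network as safe as its random feature model?

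In this paper we answer both questions in fixed dimension. Up to logarithmic factors, we prove for $m\ge n$ that
\begin{equation}\label{eq:intro}
\cR(\Theta_t)\lesssim \frac1{mt}+\frac1n+\frac{t}{nT_*},\qquad T_*=\min\Big\{\frac{m^2}{n^2},\,m\Big\},
\end{equation}
for $t\le mT_*$ (Theorem~\ref{thm:upper}). Thus every stopping time between $n/m$ and $T_*$ gives the rate $1/n$.

Most of the paper is devoted to showing that this is as far as one can go. The two terms in $T_*$ have different origins.
\begin{itemize}
\item The term $m^2/n^2$ comes from having finitely many features. It is sharp up to a factor $n^{3/(d-2)}$ (Theorem~\ref{thm:mild}).
\item The term $m$ comes from the motion of the features, and is absent for the random feature model. It is sharp in every dimension $d\ge3$ (Theorem~\ref{thm:main}). In our example the network converges to zero training loss with population risk at least about $m^{2/7}/n$. The random feature model, with the same data and initialization, has risk at most about $1/n$ for all $t\ge n/m$.
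\end{itemize}
So on RKHS targets the network can be polynomially worse than its random feature model, at widths that are arbitrarily large powers of $n$. We also show that the final risk can be about $m/n$ when the target is a constant (Theorem~\ref{thm:const}).

All the examples offer the network two explanations of the labels. One is the target function. The other uses a steep linear function of a coordinate in which the inputs barely vary. When the neurons needed for the first explanation are missing, or have been moved away by training, GD slowly adopts the second.

\subsection{Related work}

For random feature models, the distribution-free guarantees in \cite{rudi,carratino} take the number of features to be at least proportional to the inverse ridge parameter or to the total step size. In our units this corresponds to $t=O(1)$. Longer times can be reached through bounds on leverage scores, an approach due to Bach \cite{bachquad}. We follow it, with a leverage bound that holds for every set of $n$ inputs. For networks with smooth activations, \cite{richards,nguyen} give risk bounds when the width is polynomially large in the training time. We are not aware of an earlier upper bound on the admissible training time that matches such a guarantee for noiseless RKHS targets.

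Known inconsistency results for interpolation in fixed dimension, such as \cite{rakhlin,haas}, rely on label noise. Without noise, the closest work is that of Ma, Wu and E \cite{slow}, who analyzed the slow deterioration of the random feature model at the double descent peak $m=n$. In their experiments with uniform inputs, no appreciable deterioration is seen at $m=n^2$. We show that in the worst case it occurs at all large widths, and that it starts earlier for the network.

The first phase of our main example uses a known effect: neurons collapse onto a few directions \cite{maennel}, and in one dimension their knots gather at data points \cite{williams}. Boursier and Flammarion \cite{bf} proved that, for small initializations, such a collapse can trap GD at a spurious stationary point. Holzm\"uller and Steinwart \cite{hs} proved inconsistency through a different kind of trapping. In both works the network fails to fit the data. In our example it does fit the data, and the damage is done while it removes the last part of the residual.

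\section{Preliminaries}

The dimension $d\ge3$ is fixed. The constants $c,C$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $d$. The symbols $\lessapprox$ and $\gtrapprox$ also hide a fixed power of $\log m$. We always assume that $m\ge n$ and that $n$ is larger than a constant. The notation $o(1)$ refers to $n\to\infty$, uniformly in the other parameters, and ``w.h.p.'' means with probability $1-o(1)$. The coordinates of $x\in\RR^d$ are $x^{(1)},\dots,x^{(d)}$, and $\pi_0$ is the uniform distribution on $\SU$.

\subsection{Problem setup}

The inputs $x_1,\dots,x_n$ are independent samples from a distribution $\rho$ on $\SU$, and $y_i=f^*(x_i)$. The network is
\[
f(x;\Theta)=\sum_{k=1}^m a_k\sigma(b_k^Tx),\qquad \sigma(s)=\max(s,0),\qquad \Theta=(a,B).
\]
Let $r_i=y_i-f(x_i;\Theta)$ and $\langle v,v'\rangle_n=\frac1n\sum_iv_iv_i'$. The empirical and population risks are $\hR=\frac12\|r\|_n^2$ and $\cR=\frac12\|f-f^*\|_{L^2(\rho)}^2$.

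\paragraph{Gradient descent.} As in \cite{emw}, time is continuous. A GD solution is an absolutely continuous curve that satisfies, for almost every $t$,
\[
\dot a_k=\frac1n\sum_i r_i\sigma(b_k^Tx_i),\qquad \dot b_k=\frac{a_k}n\sum_i r_is_{ik}x_i,\qquad s_{ik}\in\partial\sigma(b_k^Tx_i).
\]
This includes the solutions of the Clarke differential inclusion. Our results hold for every solution. An absolutely continuous function has zero derivative almost everywhere on a level set, so the chain rule applies. It shows that $\|b_k\|^2-a_k^2$ is constant and that $\frac d{dt}\hR=-\|\dot\Theta\|^2$. Hence
\begin{equation}\label{eq:length}
\int_{t'}^t\|\dot\Theta\|\le\sqrt{(t-t')\hR(\Theta_{t'})}.
\end{equation}
Moreover, if $\|\dot\Theta\|\ge\sqrt\lambda\|r\|_n$ on $[t',t]$, then
\begin{equation}\label{eq:PL}
\|r(t)\|_n\le e^{-\lambda(t-t')}\|r(t')\|_n,\qquad \int_{t'}^t\|\dot\Theta\|\le\|r(t')\|_n/\sqrt\lambda .
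\end{equation}

\paragraph{Initialization.} The $b_k(0)$ are independent with law $\pi_0$, and $a_k(0)=\pm\beta$. The upper bound allows any $\beta\le1/m$. The lower bounds take $\beta=0$, the choice made in the one-neuron experiment of \cite{emw}. In both cases $\|b_k\|^2\le1+a_k^2$, so for every set $J$ of neurons
\begin{equation}\label{eq:path}
\sum_{k\in J}|a_k|\|b_k\|\le\sqrt{|J|}\,\|a\|+\|a\|^2 .
\end{equation}

\subsection{Assumption on the target function}

Let $\cH$ be the RKHS of functions $g(x)=\int a^*(b)\sigma(b^Tx)\,d\pi_0(b)$. Its norm is the smallest possible value of $\|a^*\|_{L^2(\pi_0)}$.

\begin{assumption}\label{as}
$\|f^*\|_\cH\le1$.
\end{assumption}

This is weaker than the condition $\sup|a^*|\le1$ used in \cite{emw}. We need the following facts from \cite[Appendix D]{bach}. The operator with kernel $\sigma(b^Tx)$ acts on spherical harmonics of degree $l$ by a scalar. This scalar is nonzero for $l=1$, and has modulus $\asymp(1+l)^{-(d+2)/2}$ for even $l$. Thus $\cH$ contains the linear functions, and on even functions its norm is equivalent to the Sobolev norm of order $(d+2)/2$.

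\begin{lemma}\label{lem:bump}
Let $0<s\le1$.
\begin{enumerate}
\item[(a)] If $g$ is even, is supported on a set of measure $\lesssim Ns^{d-1}$, and satisfies $|\nabla^jg|\lesssim Ys^{-j}$ for $0\le j\le d+2$, then $\|g\|_\cH^2\lesssim NY^2s^{-3}$.
\item[(b)] Take $N$ points of $\SU$ that are $s$-separated and within distance $1/2$ of $e_d$. Any values in $[-Y,Y]$ at these points are interpolated by some $g$ with $\|g\|^2_\cH\lesssim NY^2s^{-3}$, supported within distance $s$ of the points and their antipodes.
\end{enumerate}
\end{lemma}
\begin{proof}
By interpolation, $\|g\|_\cH^2\lesssim\|g\|_{L^2}\|g\|_{H^{d+2}}\lesssim Y^2s^{-d-2}Ns^{d-1}$. For (b), apply (a) to a sum of smooth bumps of radius $s/3$ centered at the points and their antipodes.
\end{proof}

\subsection{The random feature model}

The random feature model starts from the same $\Theta_0$, keeps $B=B_0$, and runs GD on $a$ only. We write $\tilde\Theta_t=(\tilde a_t,B_0)$ for its trajectory. Let $\phi(b)=(\sigma(b^Tx_i))_{i\le n}$ and $\Phi_ta=\sum_ka_k\phi(b_k(t))$.

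\section{Analysis of general input distributions}

\subsection{Properties of the initialization}

Define the operators $K=\EE_{b\sim\pi_0}[\phi(b)\otimes\phi(b)]$ and $\hat K=\frac1m\sum_k\phi(b_k(0))\otimes\phi(b_k(0))$ on $(\RR^n,\langle\cdot,\cdot\rangle_n)$. On the training set, random features approximate much better than the Monte Carlo rate suggests.

\begin{lemma}\label{lem:approx}
Fix any $n\le m$ points of $\SU$, and let $\mu=Cn^2m^{-3}\log^3m$. With probability at least $1-1/m$, we have $K\preceq2(\hat K+\mu)$. In that case, under Assumption~\ref{as}, there is $a^\circ\in\RR^m$ with
\[
\|a^\circ\|^2\le2/m,\qquad\|y-\Phi_0a^\circ\|_n^2\le2\mu .
\]
Here only $m$ needs to be large.
\end{lemma}

The proof, given in Appendix~\ref{app:approx}, smooths a neuron at a scale that depends on the distance to the data, as in Whitney's extension theorem.

\subsection{Optimization and generalization results}

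\begin{theorem}\label{thm:upper}
Let Assumption~\ref{as} hold, let $\beta\le1/m$, and put $\varepsilon^2=n^2m^{-3}\log^3m+m^{-2}$. For every $\rho$, with probability at least $1-2/m$,
\begin{align}
\hR(\Theta_t)&\lesssim\frac1{mt}+\varepsilon^2&&\text{for all }t>0,\label{eq:up1}\\
\cR(\Theta_t)&\lesssim\frac1{mt}+\frac{\log^3m}{n}\,(1+m\varepsilon^2t)&&\text{for all }0<t\le\varepsilon^{-2}.\label{eq:up2}
\end{align}
The same bounds hold for the random feature model with the term $m^{-2}$ removed from $\varepsilon^2$.
\end{theorem}

\begin{proof}
Take $a^\circ$ from Lemma~\ref{lem:approx}. Following \cite{emw}, we track the distance to this vector:
\begin{equation}\label{eq:lyap}
\frac d{dt}\|a-a^\circ\|^2=2\langle r,\,y-r-\Phi_ta^\circ\rangle_n\le-\|r\|_n^2+\|y-\Phi_ta^\circ\|_n^2 .
\end{equation}
Let $T=c/(m\varepsilon^2)$, so that $T\le cm$. As long as $\|B_t-B_0\|_F\le m^{-1/2}$, we have
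\[
\|y-\Phi_ta^\circ\|_n\le\sqrt{2\mu}+\|a^\circ\|\|B_t-B_0\|_F\lesssim\varepsilon .
\]
For such $t\le T$, integrating \eqref{eq:lyap} gives $\|a_t\|^2+\int_0^t\|r\|_n^2\lesssim1/m$. Since $\|\dot B\|_F\le\|a\|\|r\|_n$, it follows that $\|B_t-B_0\|_F\lesssim\sqrt t/m$. This is less than $m^{-1/2}$ if $c$ is small. The estimates therefore hold on all of $[0,T]$, and monotonicity gives $\hR(\Theta_t)\lesssim1/(mt)$ there.

For $t\ge T$ we have $\hR(\Theta_t)\le\hR(\Theta_T)\lesssim\varepsilon^2$, which proves \eqref{eq:up1}. By \eqref{eq:length}, $m\|a_t\|^2\lesssim1+m\varepsilon^2t$ for all $t$. By \eqref{eq:path}, the path norm $\sum_k|a_k|\|b_k\|$ is then $\lesssim(1+m\varepsilon^2t)^{1/2}$ for $t\le\varepsilon^{-2}$.

We now use \cite[Theorem 1]{sst}. For the square loss it implies the following. If a class and the labels are bounded by $Q$, and the class has worst-case Rademacher complexity $\mathfrak R_n$, then with probability $1-\delta$ all its members satisfy
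\[
\cR\lesssim\hR+\mathfrak R_n^2\log^3n+Q^2\log(1/\delta)/n .
\]
Networks of path norm at most $Q$ are bounded by $Q$, and have $\mathfrak R_n\lesssim Q/\sqrt n$ by the contraction inequality. Take $\delta=m^{-2}$ and a union bound over dyadic $1\le Q\lesssim\sqrt m$. This gives
\begin{equation}\label{eq:gen}
\cR\lesssim\hR+Q^2\log^3m/n .
\end{equation}
Since $\varepsilon^2\lesssim\log^3m/n$, we obtain \eqref{eq:up2}. For the random feature model $\Phi_t=\Phi_0$, so \eqref{eq:lyap} can be integrated over any interval with $\varepsilon^2$ replaced by $\mu$.
\end{proof}

\section{Analysis of the effect of finite width}

From now on $\beta=0$. Our examples have the form
\begin{equation}\label{eq:rho}
\rho=(1-p_*)\rho_0+p_*\delta_{x_*},\qquad p_*=\frac1{n\log m},\qquad x_*=\cos\vartheta\,e_d+\sin\vartheta\,e_1 .
\end{equation}
Here $\rho_0$ is uniform on finitely many points within distance $\epsilon=o(1)$ of $e_d$, and $\max\{\epsilon,m^{-1/2}\}\le\vartheta\le1$. W.h.p.\ the sample does not contain $x_*$, and we work on this event. The trajectory then does not depend on $\vartheta$.

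\subsection{Gradient descent on a small cap}

Fix a margin $0<\nu\le\epsilon$. Call neuron $k$ \emph{regular} if $b_k(0)^Tx\ge\nu$ on the support of $\rho_0$, or if $b_k(0)^Tx\le-\nu$ there. In the first case we also call it \emph{active}. Let $f_{\rm reg}$ be the part of the network formed by the regular neurons, and set
\[
w=\frac1n\sum_ir_ix_i,\qquad u=\sum_{k\text{ active}}a_kb_k,\qquad\ell(t)=\int_0^t\|\dot\Theta\| .
\]

\begin{lemma}\label{lem:cap}
W.h.p.\ the following statements hold as long as $\ell(t)^2\le cm\nu$.
\begin{enumerate}
\item[(a)] Regular neurons keep their signs on the support of $\rho_0$, and $\|\dot\Theta\|\gtrsim\sqrt m\|w\|$.
\item[(b)] $|f_{\rm reg}(x_*)-u^Tx_*|\lesssim\vartheta^{3/2}\sqrt m\|a\|$.
\item[(c)] If $y_i=Fx_i^{(1)}$ for all $i$, with $F>0$, then $\|a_t\|^2+\int_0^t\|r\|_n^2\lesssim F\ell(t)/\sqrt m$.
\end{enumerate}
\end{lemma}

\begin{proof}
Until its signs change, an inactive regular neuron is at rest, and an active one satisfies $\dot a_k=w^Tb_k$ and $\dot b_k=a_kw$. Let $W=\int_0^t\|w\|$. For $W\le1/2$ this gives $|a_k|\le2W$ and $\|b_k-b_k(0)\|\le2W^2$.

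The neurons with $b_k^{(d)}(0)\ge1/2$ are active, and w.h.p.\ they satisfy $\sum b_kb_k^T\succeq cmI$ initially. While $4W^2\le\nu$, this bound persists with half the constant and no regular neuron changes sign. Hence $\|\dot a\|\gtrsim\sqrt m\|w\|$ and $W\lesssim\ell/\sqrt m$. By continuity, (a) follows.

A regular neuron contributes to the difference in (b) only if its sign at $x_*$ differs from its sign on the data. In that case $|b_k^Tx_*|\lesssim\vartheta$ and $|b_k^{(d)}(0)|\lesssim\vartheta$. W.h.p.\ only $O(\vartheta m)$ neurons satisfy the last inequality, so (b) follows from the Cauchy--Schwarz inequality.

For (c), integrate $\frac d{dt}\frac12\|a\|^2=\langle r,y-r\rangle_n=Fw^{(1)}-\|r\|_n^2$.
\end{proof}

\subsection{The mildly over-parametrized case}

\begin{theorem}\label{thm:mild}
For every $1/m\le t\le m^3/n^2$, there are $\rho$ and $f^*$ satisfying Assumption~\ref{as} such that w.h.p.
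\[
\cR(\Theta_t)\gtrapprox\frac1{mt}+\frac1n+n^{-3/(d-2)}\,\frac{nt}{m^2}.
\]
\end{theorem}

\begin{proof}
It suffices to treat each term separately. For the first two, let $f^*(x)=cx^{(1)}$, and put mass $p$ at $e_1$ and mass $1-p$ at $e_d$. If $p=1/(n\log m)$, then w.h.p.\ all labels vanish and the network stays at zero. If $p=1/(mt\log m)$, then Markov's inequality and \eqref{eq:length} give $m\|a_t\|^2=o(1)$ w.h.p., so $f(e_1;\Theta_t)=o(1)$. In both cases $\cR(\Theta_t)\gtrsim p$.

\emph{Construction for the third term.} Let
\[
N=\Big\lfloor\frac n{\log^2n}\Big\rfloor,\quad M=\frac N{\log^2n},\quad\epsilon=\frac Mm,\quad s=c\,\epsilon N^{-1/(d-2)},\quad Y^2=\frac{cs^3}N,\quad F^2=\frac{mtY^2}{A^2},
\]
where $A$ is a large constant. Then $F^2\gtrapprox n^{2-3/(d-2)}t/m^2$ and $F^2\le m$. We may assume $F\ge1$, since otherwise the term $1/n$ suffices. We must show that $\cR(\Theta_t)\gtrapprox F^2/n$.

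Choose $s$-separated points $\bar x_1,\dots,\bar x_N$ in $\SU\cap\{x^{(1)}=0\}$, within distance $\epsilon/2$ of $e_d$. Consider all functions $g$ that are the sum of a linear function and at most $CM$ neurons. They have $N^{O(M)}$ joint activation patterns on these points. For each pattern, the values $g(\bar x_j)$ are linear in $O(M)$ variables. So there are only $N^{O(M)}=e^{o(N)}$ sign vectors $(\operatorname{sign}g(\bar x_j))_j$. By Hoeffding's inequality, there is $\varsigma\in\{\pm1\}^N$ such that
\begin{equation}\label{eq:signs}
\text{every such $g$ has }\varsigma_jg(\bar x_j)\le0\text{ for at least $N/4$ indices $j$.}
\end{equation}
Put $\eta=Y/F=o(s)$, and let $\rho_0$ be uniform on the points $x_j'=\sqrt{1-\eta^2}\,\bar x_j+\varsigma_j\eta e_1$. Let $\vartheta$ be a small constant. Lemma~\ref{lem:bump} provides a target with $\|f^*\|_\cH\le1$, $f^*(x_*)=0$ and
\[
f^*(x'_j)=\varsigma_jY=F\,e_1^Tx_j' .
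\]
Take $\nu=\epsilon$. W.h.p.\ each $x_j'$ has empirical frequency at least $1/(2N)$, and at most $CM$ neurons are not regular.

\emph{The network fits the data.} By \eqref{eq:length}, $\ell(t)\le\sqrt t\,Y=AF/\sqrt m\le A$. Since $m\nu=M\to\infty$, Lemma~\ref{lem:cap} applies. Part (c) gives
\begin{equation}\label{eq:fit}
m\|a_t\|^2\lesssim AF^2,\qquad\|r(t)\|_n^2\lesssim\frac{AF^2}{mt}=\frac{Y^2}A .
\end{equation}

\emph{It can only do so with a steep slope.} On the data the network equals $g(x)=u^Tx+(f-f_{\rm reg})(x)$. By \eqref{eq:path} and \eqref{eq:fit}, the path norm of $f-f_{\rm reg}$ is $o(F)$. Suppose that $|u^{(1)}|\le F/4$. At the indices in \eqref{eq:signs}, homogeneity then gives $\varsigma_jg(x_j')\le\eta(F/4+o(F))\le Y/2$. Thus $\|r(t)\|_n^2\ge Y^2/32$, which contradicts \eqref{eq:fit} for large $A$. So $|u^{(1)}|>F/4$.

By \eqref{eq:fit}, some $j$ has $|g(x_j')|\le2Y$, and $\|u\|\lesssim\sqrt AF$. Hence $u^{(d)}=o(F)$. Lemma~\ref{lem:cap}(b) now yields
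\[
|f(x_*;\Theta_t)|\ge F\big(\tfrac14\sin\vartheta-C\sqrt A\,\vartheta^{3/2}-o(1)\big)\gtrsim F
\]
for small $\vartheta$. Therefore $\cR(\Theta_t)\gtrsim p_*F^2$.
\end{proof}

\subsection{A constant target function}

The next example uses $a^*\equiv1$, so it also satisfies the stronger assumption on the target in \cite{emw}. It shows that no choice of $m$ allows the generalization bound there to be extended to $t=\infty$.

\begin{theorem}\label{thm:const}
Let $f^*\equiv c_d:=\EE_{\pi_0}[\sigma(b^{(1)})]$. There is $\rho$ such that w.h.p.\ $\Theta_t$ converges to a limit with $\hR(\Theta_\infty)=0$ and $\cR(\Theta_\infty)\gtrapprox m/n$.
\end{theorem}

\begin{proof}
Let $L=\log m$, $F=\sqrt m/L^3$, $\nu=1/(mL)$ and $\vartheta=L^{-3}$. Consider the circle $\{x^{(1)}=c_d/F\}$ in the unit sphere of $\operatorname{span}(e_1,e_2,e_d)$. On it $f^*(x)=Fx^{(1)}$. Let $\rho_0$ be uniform on three points of this circle, with consecutive distances $\nu$, within $O(1/F)$ of $e_d$. W.h.p.\ each point has frequency at least $1/4$ and all neurons are regular.

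Consider any $t$ with $\ell(t)^2\le c/L$, so that Lemma~\ref{lem:cap} applies. The three points have determinant $\asymp\nu^3/F$ in their span, so $\|\dot\Theta\|\gtrsim\sqrt m\|w\|\ge m^{-C}\|r\|_n$. By \eqref{eq:length} and \eqref{eq:PL}, the times outside $[m^{-2},m^{C'}]$ contribute $O(1/m)$ to $\ell(t)$, for a suitable constant $C'$. The remaining times are covered by $O(L)$ intervals $[t',2t']$. By \eqref{eq:length} and Lemma~\ref{lem:cap}(c), each contributes at most $\sqrt{t'}\|r(t')\|_n\lesssim(F\ell(t)/\sqrt m)^{1/2}$. Hence
\[
\ell(t)\lesssim L^2F/\sqrt m=1/L .
\]
By continuity this holds for all $t$, and $\Theta_t$ converges to an interpolant.

In the limit, $u^Tx=Fx^{(1)}$ at the three points, so $u^{(1)}=F$ and $u^{(d)}=0$. Lemma~\ref{lem:cap}(c) gives $\sqrt m\|a\|\lesssim LF$. Part (b) then gives $f(x_*;\Theta_\infty)=(1+o(1))\vartheta F\asymp\sqrt m/L^6$.
\end{proof}

\section{Analysis of the effect of training the inner layer}

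In the previous section the necessary neurons were missing from the start. We now give an example in which they are plentiful at initialization and GD moves all of them away.

\begin{theorem}\label{thm:main}
For every $1\le F\le m^{1/7}$, there are a distribution $\rho$ on five points and a target satisfying Assumption~\ref{as} such that w.h.p.\ the following statements hold.
\begin{enumerate}
\item[(a)] The random feature model satisfies $\cR(\tilde\Theta_t)\lessapprox\frac1{mt}+\frac1n$ for all $t>0$.
\item[(b)] The network satisfies $\hR(\Theta_t)\gtrapprox m^{-2}$ for $t\le mF^2$, and $\hR(\Theta_t)\to0$ as $t\to\infty$.
\item[(c)] The network satisfies $\cR(\Theta_t)\gtrapprox F^2/n$ for all $t\ge mF^2\log^{31}m$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
Let $m\ge n^2$ and $1/m\le t\le m^{9/7}$. For all $\rho$ and $f^*$ satisfying Assumption~\ref{as}, w.h.p.
\[
\cR(\Theta_t)\lessapprox\frac1{mt}+\frac1n+\frac t{mn},
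\]
and for some such $\rho$ and $f^*$ the reverse inequality $\gtrapprox$ holds w.h.p.
\end{corollary}
\begin{proof}
The upper bound is Theorem~\ref{thm:upper}. Theorem~\ref{thm:mild} gives the first two terms of the lower bound. The third term matters only if $t\ge m\log^{31}m$, and then we take $F^2=t/(m\log^{31}m)$ in Theorem~\ref{thm:main}.
\end{proof}

\begin{remark}
If $m\ge n^4$ and $F=m^{1/7}$, the final risk of the network tends to infinity. Part (b) shows that the term $m^{-2}$ in \eqref{eq:up1} is also sharp. There is no conflict with the uniform closeness theorem of \cite{emw}. That theorem requires $m$ to exceed the inverse fourth power of the least kernel eigenvalue, which here is about $m^{-2}$ on the distinct training inputs.
\end{remark}

\subsection{The construction}

Let
\begin{gather*}
L=\log m,\qquad h=m^{-2/3}L^{-4},\qquad\Lambda=mh^3=m^{-1}L^{-12},\\
Y=L^2\Lambda,\qquad\eta=L^{-5}Y/F,\qquad\lambda=m\eta^2=L^{-18}\Lambda/F^2 .
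\end{gather*}
In this section the index $i\in\{0,1,2,3\}$ refers to the four labeled vectors
\[
x_i=e_d+ihe_2\ \ (i=0,1,2),\qquad x_3=e_d+3he_2-\eta e_1,\qquad y=(Y,\,0,\,0,\,-L^{-5}Y).
\]
As a function of $i$, the labels have a large convex corner at $1$ and a small concave corner at $2$. The concave corner has a second explanation, because $y_i=Fx_i^{(1)}$ for $i=1,2,3$.

Let $\rho_0$ in \eqref{eq:rho} be uniform on the points $x_i/\|x_i\|$, and let $\vartheta$ be a small constant. Since $Y^2/h^3=L^{-8}$, Lemma~\ref{lem:bump} gives a target with $\|f^*\|_\cH\le1$, $f^*(x_i/\|x_i\|)=y_i/\|x_i\|$ and $f^*(x_*)=0$. By homogeneity we can work with the vectors $x_i$ themselves. With $r_i=y_i-f(x_i;\Theta)$,
\[
2\hR=\|r\|^2:=\sum_ip_ir_i^2,\qquad w=\sum_iq_ix_i,\qquad q_i:=p_ir_i .
\]
Here $p_i$ is the empirical frequency divided by $\|x_i\|^2$. W.h.p.\ $p_i\in[1/5,1/3]$. Note that $\|r\|\le Y$ at all times.

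\paragraph{Coordinates for the residual.} Let $v_1=(1,-2,1,0)$ and $v_2=(0,1,-2,1)$, and put
\[
\kappa_j=v_j^Tr,\qquad\delta=\Big|\sum_iq_i\Big|+\Big|\sum_iiq_i\Big|=|w^{(d)}|+\frac{|w^{(2)}|}h\le\frac{2\|w\|}h .
\]
Then $q=q_0v_1+q_3v_2+O(\delta)$. Define
\[
\tau=\frac{2/p_1+2/p_2}{1/p_1+4/p_2+1/p_3}\in[c,1-c],\qquad\xi=\kappa_1+\tau\kappa_2 .
\]
Substituting $r_i=q_i/p_i$ into $\kappa_1,\kappa_2$ and solving, we find positive $c_1,c_2\asymp1$ such that
\begin{equation}\label{eq:q}
q_0=c_1\xi+O(\delta),\qquad q_3=\tau q_0+c_2\kappa_2+O(\delta),\qquad\|r\|\asymp|\xi|+|\kappa_2|+\delta .
\end{equation}

\paragraph{Coordinates for the neurons.} Take $\nu=1/(mL)$. W.h.p.\ $|b_k(0)^Tx_i|\ge2\nu$ for all $k$ and $i$. A neuron that is not regular therefore separates the four points, and we call it \emph{cutting}. For a cutting neuron we drop the index $k$ and define
\[
\omega=h|b^{(2)}|,\qquad z=-\frac{b^{(d)}}{hb^{(2)}},\qquad\alpha=\frac a\omega,\qquad\varsigma=-\operatorname{sign}b^{(2)} .
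\]
Then $b^Tx_i=\varsigma\omega(z-z_i)$, where $z_i=i$ for $i\le2$ and $z_3=3-\eta b^{(1)}/(hb^{(2)})$. Thus $z$ is the position of the knot.

Since $\eta=o(\nu)$, a neuron is cutting exactly when $z\in(0,3)$ initially. The angle of $(b^{(2)},b^{(d)})$ is uniform and independent of its length, and the length is below $s$ with probability $O(s^2)$. So w.h.p.\ there are $\asymp mh$ cutting neurons, and initially
\begin{equation}\label{eq:init}
\sum_{\rm cutting}\omega^2\asymp\Lambda,\qquad hm^{-1/6}\le\omega\le h,\qquad\zeta:=\min\{z,z_3-z\}\ge\frac1{Lm\omega}.
\end{equation}
In particular $\eta/\omega\le m^{-1/6}$, so $z_3=3+o(1)$.

Using $\sigma(s)=s+\sigma(-s)$ when $\varsigma=-1$, we can write
\[
\dot b=a\Big(\varsigma\sum_i\iota_iq_ix_i+\mathbf 1_{\varsigma=-1}\,w\Big),
\]
where $\iota_i=1$ if $z_i<z$, $\iota_i=0$ if $z_i>z$, and $\iota_i\in[0,1]$ if $z_i=z$. While $0<z<z_3$, this gives
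\begin{equation}\label{eq:neuron}
\begin{aligned}
\dot a&=\omega g(z)+O(|w^Tb|),\qquad g(z):=\sum_iq_i\sigma(z-z_i),\\
\dot z&=\alpha\Big(\sum_i\iota_iq_i(1+h^2iz)+O(\delta)\Big),\\
|\dot\omega|&\lesssim|a|h^2\Big(\sum_{i\ge1}\iota_i|q_i|+\delta\Big),
\end{aligned}
\end{equation}
and $|w^Tb|\lesssim\omega\delta+\eta|q_3|$. The profile $g$ and its slope $\sum_i\iota_iq_i$ are as follows.
\begin{equation}\label{eq:profile}
\begin{array}{c|ccc}
&0<z<1&1<z<2&2<z<z_3\\\hline
g(z)&q_0z&q_0(2-z)+q_3(z-1)+O(\delta)&q_3(z_3-z)+O(|w^Tb|/\omega)\\
\text{slope}&q_0&q_3-q_0+O(\delta)&-q_3+O(\delta)
\end{array}
\end{equation}

Suppose that all cutting neurons have $z\in(0,1]$ and that the regular ones have kept their signs. Then every neuron is linear on $x_1,x_2,x_3$, and
\begin{equation}\label{eq:kappa}
\kappa_1=Y-\sum_{\rm cutting}a\omega z,\qquad\kappa_2=-\eta\,(F-\bar u^{(1)}),\qquad\bar u:=\sum_{k:\,b_k^Tx_3>0}a_kb_k .
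\end{equation}
So in this configuration the data can be fitted only with $\bar u^{(1)}=F$. We will show that GD enters this configuration and never leaves it.

\subsection{Separation of time scales}

The affine part of the residual is fitted at rate at least $mh^2$, the convex corner at rate about $\Lambda$, and the concave corner at rate $\lambda$. The next lemma, proved in Appendix~\ref{app:cone}, will be applied to each of the two gaps.

\begin{lemma}\label{lem:cone}
Let $r=r'+r''$ be the decomposition along a fixed subspace and its orthogonal complement for $\|\cdot\|$. Suppose that on $[t',t]$
\[
\|\dot\Theta\|^2\ge\lambda_{\rm f}\|r'\|^2,\qquad\|\dot r''\|^2\le\lambda_{\rm s}\|\dot\Theta\|^2,\qquad\lambda_{\rm s}=o(\lambda_{\rm f}).
\]
If $\chi=\|r'\|^2/\|r\|^2$ satisfies $\chi(t')\le1-c$, then $\chi(t)\le\chi(t')e^{-c\lambda_{\rm f}(t-t')}+\lambda_{\rm s}/(c\lambda_{\rm f})$.
\end{lemma}

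\subsection{Characterization of the GD trajectory}

\subsubsection*{Proof of Theorem~\ref{thm:main}}

\emph{The random feature model.} Apply Lemma~\ref{lem:approx} to the four points of $\rho_0$. By Lemma~\ref{lem:bump}(b), arbitrary values in $[-1,1]$ can be interpolated there with squared norm $O(h^{-3})$. Hence $K\succeq ch^3$. Since $\mu\lesssim L^3/m^3=o(h^3)$, we also have $\hat K\succeq ch^3$, with a smaller $c$. So there is an exact interpolant $a^\circ$ with $m\|a^\circ\|^2\lesssim Y^2/h^3\le1$. By \eqref{eq:lyap}, $m\|\tilde a_t\|^2\lesssim1$ and $\hR(\tilde\Theta_t)\lesssim1/(mt)$ for all $t$. Now (a) follows from \eqref{eq:gen}.

The analysis of the network has five steps.

\medskip\noindent\emph{Step 1: the affine part of the residual becomes negligible.} Consider times $t\le L/\Lambda$ before any knot leaves $(0,z_3)$. Steps 2 and 3 take place in this range and will show that no knot leaves. By \eqref{eq:length},
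\begin{equation}\label{eq:early}
\sqrt m\,\ell(t)\le Y\sqrt{mL/\Lambda}\le L^{-3},
\end{equation}
so Lemma~\ref{lem:cap} applies. By \eqref{eq:neuron}, $|\dot a|\lesssim\omega Y$ and $|\dot\omega|\lesssim|a|h^2Y$. Also $|\dot b^{(1)}|\lesssim|a|\eta Y$. Therefore
\begin{equation}\label{eq:apriori}
|\alpha|\lesssim Yt\le L^3,\qquad\omega=(1+o(1))\,\omega(0),\qquad\dot z_3=o(|\alpha|Y).
\end{equation}

Let $r'$ be the projection of $r$ onto the sequences that are affine in $i$. Then $\|r'\|\asymp\delta$, and $r''$ is determined by $(\kappa_1,\kappa_2)$. Lemma~\ref{lem:cap}(a) gives $\|\dot\Theta\|^2\gtrsim mh^2\|r'\|^2$. The gradient of $\kappa_j$ with respect to one neuron is $O(\eta)$ if the neuron is regular, and $O(h+|a|)=O(L^3h)$ if it is cutting. So Lemma~\ref{lem:cone} applies from time $0$, where $\kappa_1=Y$, with $\lambda_{\rm f}\asymp mh^2$ and $\lambda_{\rm s}\asymp L^6mh^3$. For $t\ge t_0:=L^2/(mh^2)$ we obtain
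\begin{equation}\label{eq:alpha}
\delta\lesssim L^3\sqrt h\,Y=\frac Y{L^3mh},\qquad\text{and hence}\qquad\dot\alpha=g(z)+O\Big(\frac Y{L^3m\omega}\Big).
\end{equation}
The errors in the first row of \eqref{eq:profile} obey the same bound as the error in $\dot\alpha$. By \eqref{eq:init}, this bound is $O(L^{-2}Y\zeta(0))$, and it is also $O(m^{-1/7}Y)$. Finally $Yt_0=L^4h=o(\zeta(0))$. Thus up to time $t_0$ we have $\zeta=(1+o(1))\zeta(0)$ and $|\alpha|=o(\zeta)$.

\medskip\noindent\emph{Step 2: all knots move to $z=1$.} Let $t_1=L^{3/2}/Y$. On $[t_0,t_1]$ the cutting neurons contribute $O(L^{3/2}\Lambda)=o(Y)$ to $\kappa_1$ and $\kappa_2$. The regular neurons contribute $O(\eta\|u\|)=o(Y)$. By \eqref{eq:q},
\[
q_0=(c_1+o(1))Y,\qquad q_3=(\tau+o(1))q_0 .
\]
So the slope in \eqref{eq:profile} is $\asymp Y$ to the left of $1$ and $\asymp-Y$ to the right of $1$. This includes $z=2$, where it is a convex combination of the two adjacent slopes. As long as $\zeta$ is at least a fixed fraction of $\zeta(0)$, we therefore have $\dot\alpha\asymp Y\zeta$, and a knot with $z\ne1$ moves toward $1$ with signed speed $\asymp Y\alpha$.

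It follows that $\alpha$ becomes positive within time $o(1/Y)$, during which $\zeta$ changes by a factor $1+o(1)$. After that the knot moves monotonically toward $1$, so the condition on $\zeta$ persists. In the two outer intervals, $\dot\alpha\asymp Y\zeta$ and $\dot\zeta\asymp Y\alpha$. There $\alpha\lesssim\zeta$, and $\alpha+\zeta$ grows exponentially at rate $\asymp Y$. Since $\zeta(0)\ge1/m$, the knot reaches $[1,2]$ within time $O(L/Y)$. In $[1,2]$ we have $\dot\alpha\asymp Y$, so it reaches $1$ within a further time $O(1/Y)$. It then stays there, because the velocity points toward $1$ on both sides. Thus at time $t_1$ every cutting neuron has $z=1$ and $0<\alpha\lesssim L^{3/2}$.

\medskip\noindent\emph{Step 3: the convex corner is fitted.} Let $t_2$ be the first time after $t_1$ at which $\xi=L^{-6}Y$, and consider $t_1\le t\le\min\{t_2,L/\Lambda\}$. While all knots are at $1$, \eqref{eq:kappa} and \eqref{eq:early} give
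\[
\kappa_2=-L^{-5}Y(1+O(L^{-3})).
\]
By \eqref{eq:q} and \eqref{eq:alpha},
\[
q_0=(c_1+o(1))\xi,\qquad\delta=o(q_0),\qquad q_3-q_0\le-c\|r\|,\qquad\dot\alpha=(1+o(1))q_0 .
\]
So $\alpha$ stays positive and the velocity still points strictly toward $1$ on both sides. By continuity the knots remain at $1$.

Differentiating \eqref{eq:kappa} now gives $-\dot\kappa_1\asymp\Lambda\xi$. Also $\xi=(1+o(1))(\kappa_1-\tau L^{-5}Y)$. The last quantity therefore decays exponentially at rate $\asymp\Lambda$, and $t_2\lesssim(\log L)/\Lambda=o(L/\Lambda)$.

At time $t_2$ we have $\sum\omega^2\alpha=(1-o(1))Y$. Every $\alpha$ equals $(1+o(1))\int_{t_1}^{t_2}q_0+O(L^{3/2})$. Since $Y/\Lambda=L^2$, we conclude that at time $t_2$
\begin{equation}\label{eq:t2}
z=1\text{ and }\alpha\asymp L^2\text{ for all cutting neurons},\qquad-\kappa_2\asymp\|r\|\asymp\eta F,\qquad|\xi|+\delta\lesssim\|r\|/L .
\end{equation}

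\medskip\noindent\emph{Step 4: the knots never return.} Consider the maximal interval starting at $t_2$ on which the following conditions hold.
\begin{enumerate}
\item[(i)] Every cutting neuron has $z\in[1/2,1]$, and its $a$ and $\omega$ are within a factor $2$ of their values at $t_2$.
\item[(ii)] $\ell(t)\le m^{-1/4}$.
\item[(iii)] $\kappa_2<0$ and $|\xi|+\delta\le L^{-1/2}\|r\|$.
\end{enumerate}
By (iii) and \eqref{eq:q}, $q_3-q_0\le-c\|r\|$ and $\delta=o(\|r\|)$. So a knot in $(1,2)$ would have $\dot z<0$, and by continuity this remains true slightly beyond the interval. The constraint $z\le1$ therefore cannot be the first to fail. We now show that all other constraints hold strictly.

By (ii), Lemma~\ref{lem:cap} applies. Since $w^{(1)}=-\eta q_3$,
\[
\|\dot\Theta\|\gtrsim\sqrt m\|w\|\gtrsim\sqrt m\,h\delta+\sqrt\lambda\,|q_3| .
\]
Each cutting neuron has $\dot a=\omega zq_0+O(\|w\|)$. Summing the squares gives $\sqrt\Lambda|q_0|\lesssim\|\dot\Theta\|$. Together with \eqref{eq:q} and \eqref{eq:kappa}, we obtain
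\begin{equation}\label{eq:three}
\|\dot\Theta\|\gtrsim\sqrt\Lambda\,(|\xi|+\delta),\qquad\|\dot\Theta\|\gtrsim\sqrt\lambda\,\|r\|,\qquad|\dot\kappa_2|\lesssim\sqrt\lambda\,\|\dot\Theta\| .
\end{equation}

Now let $r''$ be the projection of $r$ onto the vector $((v_2)_i/p_i)_i$. It is a fixed multiple of $\kappa_2$. The span of this vector is the set where $\xi=\delta=0$, so $\|r'\|\asymp|\xi|+\delta$. By Lemma~\ref{lem:cone}, \eqref{eq:t2} and $\lambda/\Lambda\le L^{-18}$, we get $|\xi|+\delta\lesssim\|r\|/L$. The residual does not vanish in finite time, because $\|\dot r\|\lesssim m\|r\|$. Hence $\kappa_2$ keeps its sign and (iii) holds strictly.

By \eqref{eq:PL}, \eqref{eq:early} and \eqref{eq:three},
\begin{equation}\label{eq:total}
\ell(t)\lesssim\frac F{\sqrt m},\qquad\int_{t_2}^t\|w\|\lesssim\frac Fm,\qquad\int_{t_2}^t|\dot\kappa_2|\lesssim\eta F=L^{-3}\Lambda .
\end{equation}
In particular (ii) holds strictly.

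It remains to treat (i). At almost every time at which $z=1$ we have $\dot z=0$, and then \eqref{eq:neuron} forces $\iota_1|q_1|\lesssim|q_0|+\delta$. So for all $z\in[1/2,1]$,
\begin{equation}\label{eq:late}
\dot a=\omega zq_0+O(\|w\|),\qquad\dot z=\mathbf 1_{z<1}\,\alpha\,(q_0+O(\delta)),\qquad|\dot\omega|\lesssim ah^2(|q_0|+\delta).
\end{equation}
Insert this into \eqref{eq:kappa}, using $a\lesssim L^2\omega$ and $\delta\le2\|w\|/h$. We find
\[
\dot\kappa_1=-\Lambda_tq_0+O(L^4mh^2\|w\|),\qquad\Lambda_t=(1+o(1))\sum_{\rm cutting}\big(\omega^2z^2+\mathbf 1_{z<1}a^2\big).
\]
Here $\Lambda\lesssim\Lambda_t\lesssim L^4\Lambda$. By \eqref{eq:q},
\[
\frac d{dt}|\xi|\le-c\Lambda|\xi|+C\big(L^4mh^2\|w\|+|\dot\kappa_2|\big).
\]
We integrate this using \eqref{eq:t2}, \eqref{eq:total} and $F\le m^{1/7}$:
\[
\int_{t_2}^t(|q_0|+\delta)\lesssim L^{-3}+\frac{L^4F}{mh}\lesssim L^{-3}.
\]
By \eqref{eq:late}, each knot moves by $O(1/L)$ and each $\omega$ changes by a factor $1+o(1)$. Each $a$ changes by $O(L^{-3}\omega+F/m)$. This is $o(\omega)$, because $F/(m\omega)\lesssim m^{-1/42}L^4$ by \eqref{eq:init}. So the remaining constraints in (i) hold strictly, and the interval is $[t_2,\infty)$.

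\medskip\noindent\emph{Step 5: conclusion.} By \eqref{eq:three} and \eqref{eq:length},
\[
|\kappa_2(t)-\kappa_2(t_2)|\lesssim\sqrt{\lambda(t-t_2)}\,\|r(t_2)\| .
\]
Since $\lambda mF^2=L^{-30}$, we still have $\|r\|\gtrsim\eta F=m^{-1}L^{-15}$ at time $t_2+mF^2$, and hence at all earlier times. On the other hand, \eqref{eq:PL} and \eqref{eq:three} give $\|r(t)\|\lesssim\eta Fe^{-c\lambda(t-t_2)}$. This proves (b).

For $t\ge L/\lambda=mF^2L^{31}$ we have $\kappa_2=o(\eta F)$, so $\bar u^{(1)}=(1+o(1))F$ by \eqref{eq:kappa}. The cutting neurons have total path norm $O(L^2mh^2)=o(1)$. Hence $u^{(1)}=(1+o(1))F$ and $u^{(d)}=f(x_0;\Theta_t)+o(1)=o(1)$. By \eqref{eq:total}, $\sqrt m\|a\|\lesssim F$. Lemma~\ref{lem:cap}(b) gives
\[
f(x_*;\Theta_t)\ge F\big(\sin\vartheta-C\vartheta^{3/2}-o(1)\big)\gtrsim F
\]
for small $\vartheta$. Since $f^*(x_*)=0$, we obtain $\cR(\Theta_t)\gtrsim p_*F^2$. This proves (c). \qed

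\section{Conclusion}

In fixed dimension and up to logarithms, the early stopping result of \cite{emw} can be improved from the rate $n^{-1/2}$ at time $\sqrt n/m$ to the rate $1/n$ on the whole interval $n/m\le t\le T_*$. For $m\ge n^2$, the rate and both ends of this interval are optimal over the unit ball of the RKHS. Past the end of the interval, training the inner layer can destroy a solution that the random feature model would have kept.

These are worst-case statements. The distributions depend on $m$ and $n$, and the large error occurs at a point that the sample misses. The examples do not show that late overfitting is typical. Three questions remain open. Our constants depend on $d$, whereas those of \cite{emw} do not. For $m<n^2$ the two bounds differ by a factor of up to $n^{3/(d-2)}$. Finally, for the smaller class of targets with bounded $a^*$, Theorem~\ref{thm:const} shows that early stopping is necessary, but we have not determined the latest safe stopping time.

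\begin{thebibliography}{99}

\bibitem{bach} F. Bach. Breaking the curse of dimensionality with convex neural networks. \emph{Journal of Machine Learning Research}, 18(19), 2017.

\bibitem{bachquad} F. Bach. On the equivalence between kernel quadrature rules and random feature expansions. \emph{Journal of Machine Learning Research}, 18(21), 2017.

\bibitem{bf} E. Boursier and N. Flammarion. Early alignment in two-layer networks training is a two-edged sword. \emph{Journal of Machine Learning Research}, 26, 2025.

\bibitem{carratino} L. Carratino, A. Rudi, and L. Rosasco. Learning with SGD and random features. In \emph{Advances in Neural Information Processing Systems}, 2018.

\bibitem{emw} W. E, C. Ma, and L. Wu. A comparative analysis of optimization and generalization properties of two-layer neural network and random feature models under gradient descent dynamics. arXiv:1904.04326, 2019.

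\bibitem{haas} M. Haas, D. Holzm\"uller, U. von Luxburg, and I. Steinwart. Mind the spikes: Benign overfitting of kernels and neural networks in fixed dimension. In \emph{Advances in Neural Information Processing Systems}, 2023.

\bibitem{hs} D. Holzm\"uller and I. Steinwart. Training two-layer ReLU networks with gradient descent is inconsistent. arXiv:2002.04861, 2020.

\bibitem{slow} C. Ma, L. Wu, and W. E. The slow deterioration of the generalization error of the random feature model. In \emph{Mathematical and Scientific Machine Learning}, 2020.

\bibitem{maennel} H. Maennel, O. Bousquet, and S. Gelly. Gradient descent quantizes ReLU network features. arXiv:1803.08367, 2018.

\bibitem{nguyen} M. Nguyen and N. M\"ucke. How many neurons do we need? A refined analysis for shallow networks trained with gradient descent. \emph{Journal of Statistical Planning and Inference}, 2024.

\bibitem{rakhlin} A. Rakhlin and X. Zhai. Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon. In \emph{Conference on Learning Theory}, 2019.

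\bibitem{richards} D. Richards and I. Kuzborskij. Stability and generalisation of gradient descent for shallow neural networks without the neural tangent kernel. In \emph{Advances in Neural Information Processing Systems}, 2021.

\bibitem{rudi} A. Rudi and L. Rosasco. Generalization properties of learning with random features. In \emph{Advances in Neural Information Processing Systems}, 2017.

\bibitem{sst} N. Srebro, K. Sridharan, and A. Tewari. Smoothness, low noise and fast rates. In \emph{Advances in Neural Information Processing Systems}, 2010.

\bibitem{tropp} J. A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics}, 12:389--434, 2012.

\bibitem{williams} F. Williams, M. Trager, C. Silva, D. Panozzo, D. Zorin, and J. Bruna. Gradient dynamics of shallow univariate ReLU networks. In \emph{Advances in Neural Information Processing Systems}, 2019.

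\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:approx}}\label{app:approx}

We first show that for every $b\in\SU$ and $h>0$ there is $g\in\cH$ with
\begin{equation}\label{eq:whitney}
\max_i|g(x_i)-\sigma(b^Tx_i)|\le h,\qquad\|g\|_\cH^2\lesssim n/h .
\end{equation}
For $h\ge1$ take $g=0$. Otherwise we may assume that $h$ is a power of $2$. Let $\sigma_s(z)=\frac12(z+\sqrt{z^2+s^2})$. Then $|\sigma_s-\sigma|\le s/2$, and $\sigma_s-\sigma_{2s}$ is even, with $j$-th derivative $O(s^{1-j})$.

Let $\psi_s$ be the indicator of the $s$-neighborhood of $\{\pm x_i\}_{i\le n}$ in $\RR^d$, convolved with a radial mollifier of radius $s/2$. It is even, equals $1$ at each $x_i$, and satisfies $|\nabla^j\psi_s|\lesssim s^{-j}$. Its support on the sphere has measure $O(ns^{d-1})$. Define
\[
g(x)=\sigma_1(b^Tx)+\sum_{s\in\{1/2,1/4,\dots,h\}}\psi_s(x)\,(\sigma_s-\sigma_{2s})(b^Tx).
\]
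At $x_i$ the sum telescopes, so $g(x_i)=\sigma_h(b^Tx_i)$. The first term is a linear function plus a smooth even function, and has norm $O(1)$. By Lemma~\ref{lem:bump}(a), the term of scale $s$ has norm $O(\sqrt{n/s})$. Summing over $s$ proves \eqref{eq:whitney}.

For $v\in\RR^n$ and $g\in\cH$, the Cauchy--Schwarz inequality in $L^2(\pi_0)$ gives
\begin{equation}\label{eq:cs}
|\langle v,(g(x_i))_i\rangle_n|\le\|g\|_\cH\langle v,Kv\rangle_n^{1/2}.
\end{equation}
With $\mu=h^3/n$, \eqref{eq:whitney} and \eqref{eq:cs} imply
\[
\langle v,\phi(b)\rangle_n^2\lesssim\frac nh\langle v,Kv\rangle_n+h^2\|v\|_n^2=\frac nh\langle v,(K+\mu)v\rangle_n .
\]
Hence the independent positive semidefinite operators
\[
Z_k=(K+\mu)^{-1/2}\big(\phi(b_k(0))\otimes\phi(b_k(0))+\mu\big)(K+\mu)^{-1/2}
\]
have mean $I$ and norm at most $R=1+Cn/h$. The matrix Chernoff inequality \cite{tropp} states that $\frac1m\sum_kZ_k\succeq I/2$ except with probability $ne^{-m/(8R)}$. This is at most $1/m$ when $h$ is a large multiple of $n\log m/m$. For this $h$ we have $\mu\asymp n^2m^{-3}\log^3m$ and $K+\mu\preceq2(\hat K+\mu)$.

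Applying \eqref{eq:cs} to $f^*$ now gives $\langle v,y\rangle_n^2\le2\langle v,(\hat K+\mu)v\rangle_n$ for all $v$. Therefore
\[
\min_a\Big\{m\|a\|^2+\frac1\mu\|y-\Phi_0a\|_n^2\Big\}=\langle y,(\hat K+\mu)^{-1}y\rangle_n\le2,
\]
and we take $a^\circ$ to be the minimizer. \qed

\section{Proof of Lemma~\ref{lem:cone}}\label{app:cone}

Let $S=\|r''\|\|\dot\Theta\|/\|r\|^2$. Since $\chi=1-\|r''\|^2/\|r\|^2$ and $\frac d{dt}\|r\|^2=-2\|\dot\Theta\|^2$,
\[
\dot\chi\le2\sqrt{\lambda_{\rm s}}\,S-2S^2\le\lambda_{\rm s}-S^2\le\lambda_{\rm s}-\lambda_{\rm f}\,\chi(1-\chi).
\]
The right side is negative near $\chi=1-c$, so $\chi\le1-c$ throughout. Thus $\dot\chi\le\lambda_{\rm s}-c\lambda_{\rm f}\chi$, and Gr\"onwall's inequality gives the claim. \qed

\end{document}
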